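\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal estimation and root-$n$ prediction intervals in state space
models with two unknown noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
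Zhang, Wang and Politis constructed consistent prediction intervals for a linear
state space model whose measurement noise has a known distribution. In this
paper the transition matrix and both noise distributions are unknown. For
ordinary smooth noises, we estimate the distributions of the Kalman filtering
and prediction errors at the optimal rate $n^{-1/2}$, in every dimension and
without tuning parameters. This gives intervals for hidden states and future
observations with coverage error $O(n^{-1/2})$. For the state predictors used in
the earlier work, we prove that the error distributions cannot be estimated at
this rate. We also find the minimax rate for the state noise density. Not
knowing the measurement noise costs a power of $n$ in dimension one, a power of
$\log n$ in dimension two, and only a constant in higher dimensions.
\end{abstract}

\section{Introduction}
Since Kalman \cite{Kal}, linear state space models have been a standard way to
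track a quantity that is measured with error, in engineering as well as in
econometrics. The Kalman filter needs only second moments to give a point
prediction \cite{AM}. A prediction interval needs the distribution of the
prediction error, also called the predictive root. For a hidden state this error
is never observed, and the usual remedy is to assume normal noises.

Zhang, Wang and Politis \cite{ZWP} let the state noise be unknown and required
the density of the measurement noise to be given. Their theorem 1 provides $L_2$
consistent estimators for the densities of the state and the state noise. Their
main result, theorem 2, estimates the distribution functions of predictive roots
with error $o_p(1)$ on bounded intervals, so the coverage error is $o(1)$. Their
predictors use only the latest observation, since the law of the Kalman
predictor is difficult to obtain without normality. Dun\'ik et al.\ \cite{DKS}
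also estimated the state noise density under known measurement noise, and
Rodriguez and Ruiz \cite{RR} proposed bootstrap intervals for future
observations.

Less is known when the measurement noise is not given. Gassiat et al.\
\cite{GLL20} proved identifiability and weak consistency for light-tailed hidden
Markov chains, and the rates in \cite{GLL22,CGL}, which hardly restrict the
noise, are logarithmic. For independent samples of repeated measurements or
factor models, Kotlarski's identity \cite{Kot} leads to the upper bounds of Li
and Vuong \cite{LV}, Bonhomme and Robin \cite{BR}, Comte and Kappus \cite{CK}
and Kurisu and Otsu \cite{KO}. We know of no minimax rate, and no rate for the
coverage of a hidden state, in the model of \cite{ZWP} with two unknown noises.

Dropping the knowledge of the measurement noise requires some new condition, as
the next example shows.

\begin{example}\label{ex}
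Let $X_{j+1}=X_j/4+\epsilon_{j+1}$ and $Y_j=X_j+\eta_j$ be scalar. The joint
characteristic function of the variables $Y_j-Y_{j-1}/4$, which determine
$(Y_j)$, is $\prod_j\vp_\epsilon(t_j)\vp_\eta(t_j-t_{j+1}/4)$. Let $g$ be the
density proportional to $(\sin(x/8)/x)^8$, and for large $T$ put
$f^\pm_\epsilon(x)=g(x)(1\pm\cos Tx)$. Then $\vp_\epsilon^\pm$ vanishes at
distance more than $1$ from $\{0,\pm T\}$. Let $\theta$ be smooth and odd,
supported in $\pm[1/2,2]$ and equal to $\pi$ on $[2/3,4/3]$. Appendix
\ref{lower} provides ordinary smooth densities with
$\vp_\eta^-(t)=\vp_\eta^+(t)e^{i\theta(t/T)}$. In a non-zero product, passing
from $+$ to $-$ changes two signs for every $t_j$ near $\pm T$. So the two
models generate the same observations, although both noise distributions differ.
\end{example}

We therefore bound $|\vp_\epsilon|$ from below, and obtain three results.
\begin{enumerate}
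\item The distributions of the Kalman roots can be estimated at the optimal rate
$n^{-1/2}$, however large the polynomial degree of ill-posedness is (theorem
\ref{main}). The coverage error is $O(n^{-1/2})$ (corollary \ref{cor}). If the
measurement noise is known, the lower bound on $|\vp_\epsilon|$ is not needed,
and this holds for every ordinary smooth model allowed in \cite{ZWP}.
\item For the two state roots of \cite{ZWP}, every estimator is polynomially
slower (theorem \ref{onestep}). So the change of predictor is necessary.
\item The state density can be estimated at rate $n^{-1/2}$. For the state noise
density we find the exact minimax rate in every dimension (theorem \ref{est}).
\end{enumerate}

Several ideas are borrowed. Our identifying equation is of Kotlarski's type, and
\eqref{ray} is the analogue of the estimator in \cite{LV}. That convolution
allows root-$n$ density estimation is known for directly observed linear
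processes, see Schick and Wefelmeyer \cite{SW}. The split between $d=1$, $d=2$
and $d\ge3$ in recovering a function from noisy increments, and averaging over
paths, appear in the work of Abbe et al.\ \cite{Abbe} on synchronization. As
there, the planar lower bound is an argument of Mermin--Wagner type. The bias
correction in \eqref{yk} is suggested by Stein's identity \cite{Stein}.

Chapter \ref{pre} fixes the notation and assumptions. Chapter \ref{chest} treats
estimation, chapter \ref{chpred} treats prediction intervals, and chapter
\ref{conc} concludes. All proofs are in the appendix.

\section{Preliminary}\label{pre}
We observe $Y_1,\dots,Y_n$ from the stationary $d$-dimensional model
\[
X_{j+1}=AX_j+\epsilon_{j+1},\qquad Y_j=BX_j+\eta_j,\qquad j\in\mathbf Z .
\]
Only the non-singular matrix $B$ is known. It fixes the coordinates of the state
and is not identifiable \cite[example 1]{ZWP}. Put $Z_j=B^{-1}Y_j$,
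$\tau_j=B^{-1}\eta_j$ and
\begin{gather*}
U_j=X_j-AZ_{j-1}=\epsilon_j-A\tau_{j-1},\qquad W_j=Z_j-AZ_{j-1}=U_j+\tau_j,\\
V_j=i(Z_j-A^{-1}Z_{j+1})=i\tau_j-iA^{-1}(\epsilon_{j+1}+\tau_{j+1}).
\end{gather*}
Let $\Sigma$ and $\Pi$ be the covariance matrices of $\epsilon_j$ and $\tau_j$,
and $\Theta=(A,\Sigma,\Pi)$. We write $|x|$ for the Euclidean norm,
$\|x\|_\infty$ for the maximum norm, $\jb x=(1+|x|^2)^{1/2}$, $\|A\|$ for the
operator norm, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The Fourier transform is
$\cF f(t)=\int e^{it^Tx}f(x)dx$. A random vector $\nu$ has density $f_\nu$ and
characteristic function $\vp_\nu$, and $F_\nu(x)=Prob(\|\nu\|_\infty\le x)$.
Finally $\psi$ is the continuous logarithm of $\vp_\tau$ with $\psi(0)=0$.

\medskip\noindent\textbf{Assumptions} ($L\ge2$ is a constant)

1) The sequences $(\epsilon_j)$ and $(\tau_j)$ are i.i.d., centered and
independent of each other. Moreover $\|A\|\le1-1/L$, and $\E|\epsilon_1|^4$,
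$\E|\tau_1|^4$, $\|A^{-1}\|$, $\|\Sigma^{-1}\|$, $\|\Pi^{-1}\|$ are at most $L$.

2) (Polynomial envelopes) For all $t$,
\[
|\vp_\epsilon(t)|\le L\jb t^{-1/L},\qquad |\vp_\tau(t)|\ge L^{-1}\jb t^{-L},
\qquad |\vp_\epsilon(t)|\ge L^{-1}\jb t^{-L}.
\]

3) (Exact orders) For given $b,\beta>d$, the functions $\jb t^b|\vp_\epsilon(t)|$
and $\jb t^\beta|\vp_\tau(t)|$ take values in $[1/L,L]$, and
$|\nabla\psi|\le L$. We put $\gamma=b+2\beta$, so $\gamma>3$.

4) If $d\ge3$, then $\|\nabla^2\psi(t)\|\le L\jb t^{-5/3}$.

\medskip
Let $\cP$ be the class of models satisfying 1) and 2), and $\cP_{b,\beta}$ the
class satisfying 1), 3) and 4). The root-$n$ results use only $\cP$. Constants
$C,c>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on
$d,L,B$ and, where these occur, $b,\beta,x_0,\alpha$. Throughout $n\ge C$. In
lower bounds, $L$ exceeds a constant depending on $d,b,\beta$.

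\begin{remark}\label{rem1}
Assumptions 1), 2) and 4.a) of \cite{ZWP} imply our 1) and the first two
inequalities of our 2), for some $L$. Indeed $\vp_\epsilon$ is Lipschitz, so
their condition $\int|\vp_\epsilon|^2\jb t^s dt<\infty$ with $s>0$ gives
$|\vp_\epsilon(t)|^{d+2}=O(\jb t^{-s})$. The third inequality excludes example
\ref{ex}. Assumption 2) holds for non-singular linear images of vectors with
independent Laplace, centered gamma or symmetrized gamma coordinates.
Assumptions 3) and 4) hold for centered multivariate variance-gamma laws, skewed
or not, with shape parameter above $d/2$. The restriction $b,\beta>d$ is the
integrability of the characteristic functions, which \cite{ZWP} also assumes.
\end{remark}

\section{Semi-parametric estimation with two unknown noises}\label{chest}
By independence and centering,
\begin{equation}\label{id}
\vp_W(u)=\vp_\epsilon(u)\vp_\tau(u)\vp_\tau(-A^Tu),\qquad
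\E V_je^{iu^TW_j}=\vp_W(u)\nabla\psi(u).
\end{equation}
Let $m=n-\lceil\sqrt n\rceil$ and $\av=m^{-1}\sum_{j=2}^{m+1}$. Put
$\wh\Gamma_k=\av Z_{j-1+k}Z_{j-1}^T$ for $k=0,1,2$. As in \cite{ZWP}, take
$\wh A=\wh\Gamma_2\wh\Gamma_1^{-1}$. Let $\wh\Sigma_X$ be the symmetric part of
$\wh A^{-1}\wh\Gamma_1$, and set $\wh\Sigma=\wh\Sigma_X-\wh A\wh\Sigma_X\wh A^T$
and $\wh\Pi=\wh\Gamma_0-\wh\Sigma_X$. We reset
$\wh\Theta=(\wh A,\wh\Sigma,\wh\Pi)$ to $(I/2,I,I)$ unless the inverses exist,
$\|\wh A\|<1$ and $\wh\Sigma,\wh\Pi$ are positive definite. Define
\[
\wh W_j=Z_j-\wh AZ_{j-1},\quad \wh V_j=i(Z_j-\wh A^{-1}Z_{j+1}),\quad
\wh p(u)=\av e^{iu^T\wh W_j},\quad \wh q(u)=\av\wh V_je^{iu^T\wh W_j}.
\]

\paragraph{Infinite sums of noises.} Let $[z]$ be the projection of $z$ on the
closed unit disc, and
\begin{equation}\label{ray}
\wt\psi(t)=\int_0^1\frac{t^T\wh q(st)}{\wh p(st)}ds,\qquad
\wt\vp_\tau(t)=\big[e^{\wt\psi(t)}\big],\qquad
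\wt\vp_\epsilon(t)=\big[\wh p(t)e^{-\wt\psi(t)-\wt\psi(-\wh A^Tt)}\big],
\end{equation}
with $\wt\psi(t)=0$ if $\wh p$ has a zero on the segment.

\begin{definition}
A random vector $S$ is a \emph{regular series} if it is distributed as
$\sum_{k\ge0}(P_k\epsilon_{-k}+Q_k\tau_{-k})$, where $P_k,Q_k$ are known matrix
functions of $\Theta$ such that, under 1) and for $|\Theta'-\Theta|\le c$,
\begin{gather*}
\|P_k\|+\|Q_k\|\le C\rho^k,\qquad \|P_k^{-1}\|\le C^{k+1},\\
\|P_k(\Theta')-P_k(\Theta)\|+\|Q_k(\Theta')-Q_k(\Theta)\|\le C\rho^k|\Theta'-\Theta|.
\end{gather*}
\end{definition}

The state $X$ is a regular series with $P_k=A^k$ and $Q_k=0$. With the universal
cutoff $H=\exp(\log^{2/3}n)$, we estimate the density of a regular series by
\begin{equation}\label{prod}
\wh f_S=\Re\,\cF^{-1}\wh\vp_S,\qquad
\wh\vp_S(t)=\one_{|t|\le H}\prod_{k<n}\wt\vp_\epsilon\big(P_k(\wh\Theta)^Tt\big)\,
\wt\vp_\tau\big(Q_k(\wh\Theta)^Tt\big).
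\end{equation}

\paragraph{A single noise.} Here high frequencies matter, and we need a more
careful estimator of $\psi$, which uses $b,\beta,L$. Fix a smooth
$G:\mathbf C\to\mathbf C$ with $G(z)=1/z$ for $|z|\ge1$. Put
$\lambda(u)=\frac12L^{-3}\jb u^{-\gamma}$, so that $|\vp_W|\ge2\lambda$, and
$h_u(z)=G(z/\lambda(u))/\lambda(u)$. With $\partial,\bar\partial$ the
derivatives in $z,\bar z$, define
\begin{equation}\label{yk}
\wh y(u)=h_u(\wh p(u))\wh q(u),\qquad
\wh\kappa(u)=\wh p(u)h_u(\wh p(u))-m^{-1}\bar\partial h_u(\wh p(u)).
\end{equation}
The last term makes $\wh y-\wh\kappa\nabla\psi$ almost centered. Let $\mu_u$ be
the uniform density on the ball with center $u$ and radius $\frac12\jb u^{2/3}$.
Let $\wh g(u)$ be the projection of $\int\mu_u\wh y\big/\int\mu_u\wh\kappa$ on
the ball of radius $L$ in $\mathbf C^d$, or $0$ if the denominator vanishes.
Integrate the vector field $\wh y+(1-\wh\kappa)\wh g$ along the broken line
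$0\to w\to t$, and let $\wh\psi(t)$ be the average of this integral over $w$
uniform in $\{|w|\le|t|\}$.

Let $\wh\vp_\tau(t)$ be $e^{\wh\psi(t)}$ with its modulus clipped to
$\jb t^{-\beta}[1/L,L]$, and let $\wh\vp_W(t)$ be the projection of $\wh p(t)$
on the disc of radius $L^{3+\beta}\jb t^{-\gamma}$. Put
\[
\wh\vp_U=\wh\vp_W/\wh\vp_\tau,\qquad
\wh\vp_\epsilon(t)=\wh\vp_U(t)/\wh\vp_\tau(-\wh A^Tt),\qquad
\wh f_\nu=\Re\,\cF^{-1}\wh\vp_\nu\quad(\nu=\tau,U,\epsilon).
\]
Below, every infimum is over all estimators based on $Y_1,\dots,Y_n$, and
\[
T_n=n^{\frac1{2\gamma+1}}\ \ (d=1),\qquad
T_n=(n/\log n)^{\frac1{2\gamma}}\ \ (d=2),\qquad
T_n=n^{\frac1{2\gamma}}\ \ (d\ge3).
\]

\begin{theorem}\label{est}
1. For every regular series $S$, in particular for the state $X$,
\[
\sup_{\cP}\E\big(\|\wh f_S-f_S\|_{L_\infty}+\|\wh f_S-f_S\|_{L_2}\big)\le Cn^{-1/2}.
\]
If the law of $\eta$ is known and $\psi$ replaces $\wt\psi$, this holds without
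the last inequality of assumption 2).

2. The estimator $\wh f_\epsilon$ attains the minimax rate
\[
\inf_{\wh f}\sup_{\cP_{b,\beta}}\E\|\wh f-f_\epsilon\|_{L_2}^2\asymp T_n^{-(2b-d)}.
\]

3. If estimators may use the true law of $\eta$, the minimax risk in 2.\ is of
order $n^{-(2b-d)/(2\gamma)}$ for every $d$.
\end{theorem}

\begin{remark}
The models in our lower bounds satisfy the inequality of assumption 4) in all
dimensions, so the three regimes do not come from imposing it only for $d\ge3$.
Without assumption 4), the proof gives the upper bound for $d\ge3$ with
$T_n=(n/\log n)^{1/(2\gamma)}$.
\end{remark}

\section{Prediction intervals with two unknown noises}\label{chpred}
As in \cite{ZWP}, a prediction interval is a cube around a predictor, and its
radius is an estimated $1-\alpha$ quantile of the norm of the root. For a root
$\nu$ and a fixed $x_0>0$, put
\[
\wh F_\nu(x)=\int_{\|y\|_\infty\le x}\wh f_\nu(y)dy,\qquad
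\|\wh F-F\|_{x_0}=\sup_{0<x\le x_0}|\wh F(x)-F(x)|.
\]
This is the loss in \cite[theorem 2]{ZWP}. That paper predicts $X_n$ by $Z_n$
and $X_{n+1}$ by $AZ_n$, with roots $-\tau_n$ and $U_{n+1}$. We first show how
well their laws can be estimated.

\begin{theorem}\label{onestep}
For $(\nu,s)=(\tau,\beta)$ and $(\nu,s)=(U,b+\beta)$,
\[
c\,n^{-s/(2\gamma+2-d)}\le\inf_{\wh F}\sup_{\cP_{b,\beta}}\E\|\wh F-F_\nu\|_{x_0}
\le CT_n^{-s}\log^{d-1}n .
\]
Moreover
$\inf_{\wh f}\sup_{\cP_{b,\beta}}\E\|\wh f-f_U\|_{L_2}^2\asymp T_n^{-(2b+2\beta-d)}$.
The upper bounds hold for $\wh F_\nu$ and $\wh f_U$.
\end{theorem}

The bounds for $F_\nu$ match for $d=1$, and match up to logarithms for $d=2$.
For every $d$ the lower bound is polynomially larger than $n^{-1/2}$.

We turn to the steady-state Kalman filter. For $\|A\|<1$ and positive definite
$\Sigma,\Pi$, the equation
\begin{equation}\label{ric}
\Omega=A\Omega A^T-A\Omega(\Omega+\Pi)^{-1}\Omega A^T+\Sigma
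\end{equation}
has a unique positive definite solution, and with $K=\Omega(\Omega+\Pi)^{-1}$
the matrix $A(I-K)$ has spectral radius below one \cite[section 4.4]{AM}. Put
$M=(I-K)A$ and $X_{n|n}=\sum_{k\ge0}M^kKZ_{n-k}$. The Kalman roots are
\[
S_1=X_n-X_{n|n},\qquad S_2=X_{n+1}-AX_{n|n},\qquad S_3=Y_{n+1}-BAX_{n|n}.
\]
They are the errors of the best linear predictors, so their covariances are at
most those of the roots in \cite{ZWP}.

\begin{lemma}\label{kal}
$S_1$, $S_2$ and $S_3$ are regular series.
\end{lemma}

\begin{algo}[Intervals for $X_n$, $X_{n+1}$ and $Y_{n+1}$]\label{alg}
The input is $Y_1,\dots,Y_n$, $B$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Compute $\wh\Theta$, the corresponding $\wh K$ and $\wh M$, and
$\wh X_n=\sum_{k<n}\wh M^k\wh KZ_{n-k}$.
\item For $l=1,2,3$, compute $\wh f_{S_l}$ by \eqref{prod} and
$\wh x_l=\inf\{x>0:\wh F_{S_l}(x)\ge1-\alpha\}$, where $\inf\emptyset=\infty$.
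\item Output the cubes $\|\wh S_l\|_\infty\le\wh x_l$, where
$\wh S_1=X_n-\wh X_n$, $\wh S_2=X_{n+1}-\wh A\wh X_n$ and
$\wh S_3=Y_{n+1}-B\wh A\wh X_n$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{main}
For $l=1,2,3$,
\[
cn^{-1/2}\le\inf_{\wh F}\sup_{\cP}\E\|\wh F-F_{S_l}\|_{x_0}
\le\sup_{\cP}\E\|\wh F_{S_l}-F_{S_l}\|_{x_0}\le Cn^{-1/2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For $l=1,2,3$, the intervals of algorithm \ref{alg} satisfy
\[
\sup_{\cP}\E\Big|Prob\big(\|\wh S_l\|_\infty\le\wh x_l\,\big|\,Y_1,\dots,Y_{m+2}\big)
-(1-\alpha)\Big|\le Cn^{-1/2}.
\]
In particular their coverage probability is $1-\alpha+O(n^{-1/2})$.
\end{corollary}

If the law of $\eta$ is known and $\psi$ replaces $\wt\psi$, both upper bounds
hold without the last inequality of assumption 2). By remark \ref{rem1} they
then cover all ordinary smooth models of \cite{ZWP}.

\section{Conclusions}\label{conc}
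With ordinary smooth noises, the measurement noise need not be known in order to
cover a hidden state with parametric accuracy. The noise densities are only
estimable at nonparametric rates, but a Kalman root is an infinite convolution,
whose smoothness outweighs any polynomial ill-posedness. This paper does not
treat the super smooth case of \cite{ZWP} or finite sample performance. It also
leaves open adaptation to $b,\beta$ in part 2 of theorem \ref{est}, and the gap
between the bounds for $F_\nu$ in theorem \ref{onestep} when $d\ge2$.

\appendix
\section{Proof of theorem \ref{est}}
Write $N_k=(\epsilon_k,\tau_k)$, $e_j=e^{iu^TW_j}$, $p=\av e_j$, $q=\av V_je_j$
and $\delta=|\wh\Theta-\Theta|$. We use the Efron--Stein inequality \cite{ES} in
the following form: if $\Xi$ and $\Xi_k$ are square integrable functions of the
noises and $\Xi_k$ does not involve $N_k$, then
$\operatorname{Var}\Xi\le\sum_k\|\Xi-\Xi_k\|_2^2$. For $R\ge1$ let
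$\cA_R=\{\delta\le R^{-3}/(2L)\}$. On this event $\|\wh A^{-1}\|\le2L$.

\begin{lemma}\label{avg}
Suppose assumption 1).

(a) If $D_j,D_j'$ are fixed functions of $(Z_{j-1},Z_j,Z_{j+1})$ whose Lipschitz
constants and values at $0$ are bounded by $C$, then
$\operatorname{Var}(\av D_jD_j'e_j)\le C/n$ for all $u$.

(b) $\E\min(1,\delta^2)\le C/n$. Hence $Prob(\cA_R^c)\le CR^6/n$.

(c) Under assumption 3), for $\jb u\le R$,
$\ \|\one_{\cA_R}(|\wh p-p|+|\wh q-q|)(u)\|_2\le Cn^{-1/2}\jb u^{-1}$.
\end{lemma}

\begin{proof}
(a) We have $Z_j=\tau_j+\sum_{k\ge0}A^k\epsilon_{j-k}$, and $e_j$ has modulus
one and involves only $N_{j-1},N_j$. By the fourth moment bound, setting $N_k=0$
changes the $j$th summand by at most $C\rho^{|j-k|}$ in $\|\cdot\|_2$. Apply
Efron--Stein.

(b) With $\Sigma_X=\operatorname{Cov}X_1\ge\Sigma$, the means of
$\wh\Gamma_0,\wh\Gamma_1,\wh\Gamma_2$ are $\Sigma_X+\Pi$, $A\Sigma_X$ and
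$A^2\Sigma_X$. Their variances are $O(1/n)$ by (a) with $u=0$. Within distance
$c$ of the means no reset occurs, and $\wh\Theta$ is a $C$-Lipschitz function of
the $\wh\Gamma_k$ that equals $\Theta$ at the means.

(c) Use $\wh W_j=W_j-(\wh A-A)Z_{j-1}$,
$\wh V_j=V_j-i(\wh A^{-1}-A^{-1})Z_{j+1}$ and $|e^{ix}-1-ix|\le2|x|\min(|x|,1)$.
On $\cA_R$ they bound $|\wh p-p|+|\wh q-q|$ by $C\delta\jb u\sum|\Xi|$, where
$\Xi$ runs through
\begin{gather*}
\av Z_{j-1}e_j,\qquad \av V_jZ_{j-1}^Te_j,\qquad \jb u^{-1}\av Z_{j+1}e_j,\\
\av(1+|V_j|)|Z_{j-1}|\min(R^{-2}|Z_{j-1}|,1),\qquad R^{-3}\av|Z_{j+1}||Z_{j-1}|.
\end{gather*}
Each $\Xi$ has variance $O(1/n)$ by (a), and mean $O(\jb u^{-2})$. For the first
two, integrating out $\epsilon_j,\tau_j$ gives a factor
$|\vp_\epsilon|(|\vp_\tau|+|\nabla\vp_\tau|)\le C\jb u^{-b-\beta}$. For the
third, integrating out $\tau_j$ gives a factor $\vp_\tau(u)$. The last two are
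immediate. By (b),
$\|\one_{\cA_R}\delta\,\Xi\|_2\le Cn^{-1/2}(\jb u^{-2}+R^{-3})$, which proves (c).
\end{proof}

\subsection{Regular series}
\begin{lemma}\label{lprod}
Let $S$ be a regular series and $\Upsilon(t)=C\exp(-c\log^2\jb t)$ with suitable
constants. Then $|\vp_S|\le\Upsilon$. Let $x_k,y_k$ lie in the unit disc, with
\[
\mathcal D=\sum_{k\ge0}\big(|x_k-\vp_\epsilon(P_k^Tt)|+|y_k-\vp_\tau(Q_k^Tt)|\big)<\infty .
\]
If $|x_k|\le L\jb{P_k^Tt}^{-1/L}+\jb t^{-1}$ for all $k$, in particular if
$\mathcal D\le\jb t^{-1}$, then
$|\prod_kx_ky_k-\vp_S(t)|\le\Upsilon(t)\mathcal D$.
\end{lemma}

\begin{proof}
We have $\vp_S(t)=\prod_k\vp_\epsilon(P_k^Tt)\vp_\tau(Q_k^Tt)$. Replacing the
factors one at a time bounds the difference by $\mathcal D$, which suffices for
$|t|\le C$. For $|t|>C$ and $k\le c\log|t|$ we have
$|P_k^Tt|\ge C^{-k-1}|t|\ge|t|^{1/2}$. So $|x_k|$ and $|\vp_\epsilon(P_k^Tt)|$
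are at most $|t|^{-1/(3L)}$. Every term of the telescoping sum retains all but
at most one of these small factors.
\end{proof}

\begin{proof}[Proof of part 1]
Let $\varepsilon_n=\exp(-\log^{3/4}n)$. Both $H$ and $1/\varepsilon_n$ are
$n^{o(1)}$, and $H^C\varepsilon_n\to0$ for every $C$. Put
$\Delta(u)=|p-\E p|(u)+|q-\E q|(u)$. Let $\cA^*$ be the event that
\begin{itemize}
\item $\delta\le\varepsilon_n$;
\item $\av(|Z_{j-1}|^2+|Z_j|^2+|Z_{j+1}|^2)$ exceeds its mean by at most one;
\item $\Delta(u)\le\varepsilon_n$ for all $u\in\varepsilon_n\mathbf Z^d$ with $|u|\le2H^2$.
\end{itemize}
Lemma \ref{avg} and Chebyshev's inequality give $1-Prob(\cA^*)\le n^{-1+o(1)}$.
On $\cA^*$ the functions $p,q$ and their means are $C$-Lipschitz,
$|\wh p-p|\le C|u|\delta$ and $|\wh q-q|\le C\jb u\delta$. So for $|u|\le H^2$
we have $\Delta(u)\le C\varepsilon_n$ and
$|\wh p(u)|\ge|\vp_W(u)|/2\ge c\jb u^{-3L}$.

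Let $u$ be deterministic and $\wh u$ random, with $|u|\le r\le CH$ and
$|\wh u-u|\le r\delta$. By \eqref{id}, on $\cA^*$,
\begin{equation}\label{pt}
\begin{aligned}
|\wt\psi(\wh u)-\psi(u)|&\le Cr\jb r^C\Big(\delta+\int_0^1\Delta(su)ds\Big),\\
|\wh p(\wh u)-\vp_W(u)|&\le Cr\delta+|p(u)-\vp_W(u)|.
\end{aligned}
\end{equation}
The last term is at most $C\min(r,\varepsilon_n)\le C\sqrt{r\varepsilon_n}$ on
$\cA^*$. Its $\|\cdot\|_2$ norm is at most $Crn^{-1/2}$, because the $e_j$ are
$1$-dependent with variance at most $Cr^2$. The first line also applies to the
pair $-A^Tu$, $-\wh A^T\wh u$. If $|z_0e^{w_0}|\le1$, then
\[
\big|[ze^w]-z_0e^{w_0}\big|\le C\big(|e^{w_0}||z-z_0|+|w-w_0|\big),
\]
as one sees by treating $|w-w_0|>1$ separately. This transfers \eqref{pt} to
$\wt\vp_\tau$ and $\wt\vp_\epsilon$, with $|e^{w_0}|\le L^2\jb r^{2L}$.

For $|t|\le H$, apply these bounds to $u=P_k^Tt$ and $u=Q_k^Tt$ with
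$r=C\rho^k|t|$, and sum over $k$. For the factors of \eqref{prod}, completed by
$x_k=y_k=1$ for $k\ge n$, we obtain
\[
\one_{\cA^*}\mathcal D\le C\jb t^C\sqrt{\varepsilon_n}\le\jb t^{-1},\qquad
\|\one_{\cA^*}\mathcal D\|_2\le C\jb t^Cn^{-1/2}.
\]
By lemma \ref{lprod}, the expected $L_1$ and $L_2$ norms of $\wh\vp_S-\vp_S$ are
at most
\[
Cn^{-1/2}+CH^dn^{-1+o(1)}+Ce^{-c\log^2H}\le Cn^{-1/2}.
\]
The three terms come from $\cA^*$, from its complement, and from $|t|>H$.
Fourier inversion and Plancherel's theorem give the claim. The lower bound on
$|\vp_\epsilon|$ was used only for the first line of \eqref{pt}. With $\psi$ in
place of $\wt\psi$, that line follows from $|\nabla\psi(u)|\le C\jb u^L$.
\end{proof}

\subsection{Upper bounds in parts 2 and 3}
We now work in $\cP_{b,\beta}$. Define $y,\kappa$ by \eqref{yk} with $p,q$ in
place of $\wh p,\wh q$. Put $\zeta=y-\kappa\nabla\psi$ and
$\wh\zeta=\wh y-\wh\kappa\nabla\psi$. We measure errors by
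$\varrho(x)=\jb x-1\asymp\min(|x|,|x|^2)$. This function is convex, and
$\varrho(ax)\le a^2\varrho(x)$ for $a\ge1$. Hence
$\varrho(x+x')\le2\varrho(x)+2\varrho(x')$.

\begin{lemma}\label{field}
Let $\sigma=R^\gamma n^{-1/2}\le1$. Let $J$ be a deterministic function supported
in $\{\jb u\le R\}$ with $\|J\|_{L_1}\le CR$, and put
\[
\mathcal E(J)=R^{-2}\iint|J(u)||J(v)|\jb u\jb v\jb{u-v}^{-b}du\,dv .
\]
For $D=\wh\zeta$ and for $D=\wh\kappa-\E\kappa$,
\[
\E\one_{\cA_R}\varrho\Big(\int JD\Big)\le C\sigma^2(1+\mathcal E(J)).
\]
Also $\E\one_{\cA_R}\varrho(R(\wh\kappa-\kappa)(u))\le C\sigma^2$ for $\jb u\le R$.
\end{lemma}

\begin{proof}
Fix $u$ with $\jb u\le R$, so $m\lambda^2\ge c$. Put
$\xi_j=(V_j-\nabla\psi(u))e_j$ and $\xi=\av\xi_j$. The variable $\xi_j$ is
centered by \eqref{id} and involves only $N_{j-1},N_j,N_{j+1}$. Thus
$\|\xi\|_2\le Cn^{-1/2}\le C\lambda$. We have
\begin{equation}\label{zeta}
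\zeta=h(p)\xi+m^{-1}\bar\partial h(p)\nabla\psi .
\end{equation}
Both $\zeta$ and $\kappa$ have the form $\Phi(p,\xi)$, where $\Phi(z,w)$ is
affine in $w$ and
\begin{equation}\label{der}
|\nabla_z^l\Phi|\le C\lambda^{-l}(1+|w|/\lambda),\qquad
|\nabla_z^l\nabla_w\Phi|\le C\lambda^{-l-1},\qquad l=0,1,2 .
\end{equation}
Note also that $|\kappa|,|\wh\kappa|\le C$.

\emph{Step 1: the effect of $\wh A$.} By \eqref{der},
\[
R(|\wh\zeta-\zeta|+|\wh\kappa-\kappa|)\le
CR(\lambda^{-1}+\lambda^{-2}|\xi|)(|\wh p-p|+|\wh q-q|).
\]
By lemma \ref{avg}(c), on $\cA_R$ the first part has $\|\cdot\|_2$ norm at most
$CR\jb u^{\gamma-1}n^{-1/2}\le C\sigma$, and the second has mean at most
$CR\jb u^{2\gamma-1}/n\le C\sigma^2$. This proves the last claim, and the same
claim for $\wh\zeta-\zeta$. By Jensen's inequality for the measure $|J|du/R$, it
remains to bound the mean of $\int J\zeta$ and the variances of $\int J\zeta$
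and $\int J\kappa$.

\emph{Step 2: the mean.} Obtain $p'$ from $p$ by deleting the summands with
indices $j-1,\dots,j+2$, and $p''$ by deleting those with indices
$j-2,\dots,j+3$. Indices outside the sample are ignored. Then $p'$ is
independent of $\xi_j$, so $\E\xi_jh(p')=0$, and $p''$ is independent of
$N_{j-2},\dots,N_{j+2}$. Taylor's formula for $h(p)-h(p')$ gives
\[
\E\xi_jh(p)=\frac1m\sum_{k=j-1}^{j+2}\big(\E\partial h(p'')\,\E\xi_je_k
+\E\bar\partial h(p'')\,\E\xi_j\bar e_k\big)+O(m^{-2}\lambda^{-3}).
\]
The noise $\epsilon_j$ occurs in $e_j$, but not in $V_j$ or in any other $e_k$.
So each of the moments $\E\xi_je_k$ and $\E\xi_j\bar e_k$ has a factor
$\vp_\epsilon(u)$ or $\vp_\epsilon(2u)$, except for
$\E\xi_j\bar e_j=-\nabla\psi$. This exception cancels the mean of the last term
of \eqref{zeta}, up to $O(m^{-2}\lambda^{-3})$. Therefore
\[
|\E\zeta(u)|\le C(n^{-1}\lambda^{-2}\jb u^{-b}+n^{-2}\lambda^{-3})
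\le Cn^{-1/2}\jb u^{\gamma-1}\le C\sigma/R,
\]
and $|\E\int J\zeta|\le C\sigma$.

\emph{Step 3: the variance.} Deleting the summands with $|j-k|\le1$ from
$(p,\xi)$ removes $N_k$. Expand the resulting change of $\Phi$, with the
derivatives taken at the point where all summands with $|j-k|\le3$ are deleted.
By \eqref{der}, each coordinate of the change is
\[
\frac1m\sum_{|j-k|\le1}\big(a_1(u)\xi_j+a_2(u)e_j+a_3(u)\bar e_j\big)+r_k(u),
\qquad \|r_k(u)\|_2\le Cm^{-2}\lambda^{-2}.
\]
The functions $a_l$ are independent of $N_{k-2},\dots,N_{k+2}$, and
$\|a_l(u)\|_2\le C/\lambda\le CR^{\gamma-1}\jb u$. The moments
$\E\xi_j(u)\overline{\xi_j(v)}$ and $\E e_j(u)\overline{e_j(v)}$ have a factor
$\vp_\epsilon(u-v)$, so they are $O(\jb{u-v}^{-b})$. After integration against
$J$, the change therefore has second moment at most
$Cn^{-2}R^{2\gamma}\mathcal E(J)+Cn^{-4}R^{4\gamma+2}$. There are $O(n)$
relevant values of $k$, so Efron--Stein bounds the variance by
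$C\sigma^2\mathcal E(J)+C\sigma^4R^2/n$. Since $R^2\le n$, the lemma follows.
\end{proof}

\begin{lemma}\label{lpsi}
$\E\min(1,|\wh\psi(t)-\psi(t)|^2)\le C\min(1,(\jb t/T_n)^{2\gamma})$.
\end{lemma}

\begin{proof}
Put $R=2\jb t$ and $\sigma=R^\gamma n^{-1/2}$. Let $\ell(R)$ be $R$, $\log(eR)$
or $1$ for $d=1$, $d=2$ or $d\ge3$. As $\ell$ is non-decreasing and
$T_n^{2\gamma}\ell(T_n)\asymp n$, it suffices to prove the bound
$C\sigma^2\ell(R)$. We may assume $t\ne0$ and $\sigma\le c$. We may also discard
$\cA_R^c$, which has probability at most $C\sigma^2$.

Let $\pi_t$ be the uniform density on $\{|w|\le|t|\}$, and let $x\in\{0,t\}$. As
in Sobolev's integral representation, the substitution $u=x+s(w-x)$ writes the
averaged integral of a field $g$ from $x$ to $w$ as
\[
\int g(u)^T(u-x)\int_0^1s^{-d-1}\pi_t\big(x+(u-x)/s\big)ds\,du .
\]
Only $s\ge|u-x|/(2|t|)$ contributes. So the averaged integral along
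$0\to w\to t$ equals $\int J_t^Tg$, where
\[
|J_t(u)|\le C\one_{|u|\le|t|}\big(|u|^{1-d}+|u-t|^{1-d}\big).
\]
Thus $\|J_t\|_{L_1}\le CR$. The part of $J_t$ within distance one of $\{0,t\}$
has $L_1$ norm at most $C$. The rest is bounded and has squared $L_2$ norm at
most $C\ell(R)$. Since $\jb\cdot^{-b}$ is bounded and integrable, Young's
inequality gives $\mathcal E(J_t)\le C\ell(R)$.

Because $\int J_t^T\nabla\psi=\psi(t)$,
\[
\wh\psi(t)-\psi(t)=\int J_t^T\wh\zeta+\int(\kappa-\wh\kappa)J_t^T(\wh g-\nabla\psi)
+\int(1-\kappa)J_t^T(\wh g-\nabla\psi).
\]
Since $|\wh g-\nabla\psi|\le2L$, lemma \ref{field} and Jensen's inequality give
the required bound for the first two terms. For the third, note that $\kappa=1$
when $|p-\vp_W|<\lambda$. Hoeffding's inequality, applied to even and odd $j$
separately, gives
\begin{equation}\label{hoef}
\E|1-\kappa(u)|\le C\exp(-cn\jb u^{-2\gamma})\le C\jb u^{2\gamma}/n .
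\end{equation}
So the third term contributes at most
$\min(1,CRe^{-c/\sigma^2})\le C\sigma^2\log(eR)$. This settles $d\le2$.

Let $d\ge3$ and $|u|\le|t|$. On the support of $\mu_u$ we have
$\jb u/2\le\jb v\le3\jb u/2\le R$, and
$|\nabla\psi(v)-\nabla\psi(u)|\le C/\jb u$ by assumption 4). We claim that
\[
|\wh g(u)-\nabla\psi(u)|\le C\Big(\Big|\int\mu_u\wh\zeta\Big|
+\Big|\int\mu_u(\wh\kappa-\E\kappa)\Big|+\jb u^{-1}\Big).
\]
If $|\int\mu_u\wh\kappa|\ge1/2$, this follows from
$\wh y=\wh\zeta+\wh\kappa\nabla\psi$. Otherwise the middle term is at least
$1/4$ by \eqref{hoef}, while the left side is at most $2L$. Now
$\mathcal E(R\mu_u)\le C\jb u^2\|\mu_u\|_{L_2}^2\le C\jb u^{2-2d/3}\le C$, and
$R\jb u^{-1}\E|1-\kappa(u)|\le C\sigma^2$. Lemma \ref{field} therefore gives
\[
\E\one_{\cA_R}\varrho\big(R(1-\kappa(u))(\wh g(u)-\nabla\psi(u))\big)\le C\sigma^2 .
\]
Jensen's inequality for $|J_t|du/R$ completes the proof.
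\end{proof}

\begin{proof}[Proof of the upper bounds]
Clipping gives
$|\wh\vp_\tau-\vp_\tau|\le C\jb t^{-\beta}\min(1,|\wh\psi-\psi|)$. Lemma
\ref{avg} with $R=\jb t$ gives
$\E|\wh\vp_W-\vp_W|^2\le C\min(n^{-1},\jb t^{-2\gamma})$. Since
$|\wh\vp_\tau|\ge\jb t^{-\beta}/L$, we obtain
\begin{equation}\label{cf}
\E|\wh\vp_\nu(t)-\vp_\nu(t)|^2\le C\jb t^{-2s}\min(1,(\jb t/T_n)^{2\gamma}),
\qquad(\nu,s)=(\tau,\beta),\ (U,b+\beta).
\end{equation}
For any $s\in(d/2,\gamma)$, the right side has integral $O(T_n^{d-2s})$. On
$\cA_1$, using $|\nabla\vp_\tau|\le L|\vp_\tau|$,
\[
|\wh\vp_\epsilon-\vp_\epsilon|(t)\le C\jb t^\beta|\wh\vp_U-\vp_U|(t)
+C\jb t^{\beta-b}|\wh\vp_\tau-\vp_\tau|(-\wh A^Tt)+C\jb t^{-b}\min(1,|t|\delta).
\]
Square and integrate. In the middle term substitute $t'=-\wh A^Tt$ before taking
expectations; this costs only a constant on $\cA_1$. By \eqref{cf} and lemma
\ref{avg}(b), each term contributes $O(T_n^{d-2b})$. The event $\cA_1^c$
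contributes $O(1/n)$, because $|\wh\vp_\epsilon|\le C\jb t^{-b}$ always. For
part 3, use $\vp_\tau$ in place of $\wh\vp_\tau$. Then \eqref{cf} holds with
$n^{1/(2\gamma)}$ in place of $T_n$.
\end{proof}

\subsection{Lower bounds in parts 2 and 3}\label{lower}
\paragraph{The models.} Take $A=I/4$ and $k_0=d+4$. Let $f^0_\epsilon$ be the
equal mixture of the variance-gamma density with characteristic function
$\jb t^{-b}$ and the Student density proportional to $\jb x^{-2k_0}$. Define
$f^0_\tau$ in the same way from $\jb t^{-\beta}$ and $\jb x^{-4k_0}$. A Student
characteristic function is positive, and on $|t|\ge1$ it is smooth with rapidly
decreasing derivatives. The two Student laws have finite moments of orders $k_0$
and $2k_0$ respectively.

Let $T$ be large. Let $\theta,\vartheta$ be real, odd, smooth functions
supported in $\{T\le\|t\|_\infty\le4T\}$, whose derivatives of orders
$1,\dots,4k_0$ are $O(1)$, with $\nabla^2\theta=O(T^{-5/3})$. Put
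\begin{equation}\label{fam}
\vp_\tau=\vp^0_\tau e^{i\theta},\qquad
\vp_\epsilon(t)=\vp^0_\epsilon(t)e^{i\vartheta(t)-i\theta(t)-i\theta(-At)},
\qquad\text{so that}\quad\vp_U=\vp_U^0e^{i\vartheta-i\theta}.
\end{equation}
Integration by parts gives
$|f_\nu-f_\nu^0|\le CT^{d-\min(b,\beta)}\jb x^{-4k_0}$ for $\nu=\epsilon,\tau$.
So $f_\nu$ is a probability density and $f_\nu\ge f_\nu^0/2$. The moduli of the
characteristic functions and the moments up to order four are unchanged. Hence
these models belong to $\cP_{b,\beta}$ for large $L$. The derivatives of
$\vp_\epsilon$ up to order $k_0$ are $O(\jb t^{-b})$, and those of $\vp_\tau$ up
to order $2k_0$ are $O(\jb t^{-\beta})$.

\paragraph{Reduction of the data.} For $1\le j\le n$, the vectors
$Z_j-A^{j+n}Z_{-n}$ are functions of $\mathbf W=(W_{-n+1},\dots,W_n)$. They
arise from $Z_1,\dots,Z_n$ by shifting $\epsilon_1$ by $-A^{n+1}Z_{-n}$. So the
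total variation distance between the two joint laws is at most
\[
2\|f_\epsilon-f_\epsilon^0\|_{L_1}
+\E\|f_\epsilon^0(\cdot+A^{n+1}Z_{-n})-f^0_\epsilon\|_{L_1}=o(1)
\]
as $n,T\to\infty$, uniformly in \eqref{fam}. For testing, and for losses bounded
by a constant times the claimed rate, it therefore suffices to prove lower
bounds when $\mathbf W$ is observed.

\begin{lemma}\label{info}
Let $(\theta,\vartheta)$ move linearly within the above family, with velocity
$(\dot\theta,\dot\vartheta)$. The Fisher information of $\mathbf W$ satisfies
\[
\mathcal I\le CnT^{-2\gamma}\sum_{l=0}^{2k_0}
\big(\|\nabla^l\dot\vartheta\|_{L_2}^2+\|\nabla^{l+1}\dot\theta\|_{L_2}^2\big).
\]
\end{lemma}

\begin{proof}
Define real, bounded, centered functions $s_1,s_2,s_3$ by
\[
\cF(s_1f_\epsilon)=i\vp_\epsilon(\dot\vartheta-\dot\theta),\qquad
\cF(s_2f_\tau)=i\vp_\tau\dot\theta,\qquad
\cF(s_3f_\epsilon)(t)=-i\vp_\epsilon(t)\dot\theta(-At).
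\]
Put $D_j=s_1(\epsilon_j)+s_2(\tau_j)+s_3(\epsilon_{j+1})$. The score of
$\mathbf W$ is the conditional expectation of the score of the noises. It equals
$\E(\sum_{j=-n}^nD_j\mid\mathbf W)$, since the two extra terms
$s_1(\epsilon_{-n})$ and $s_3(\epsilon_{n+1})$ are independent of $\mathbf W$.

Fix an integer $r\ge\beta/b$. Let $O_j$ be the vector
$(W_{j-r},\dots,W_{j+r+1})$ with $\tau_{j-r-1}$ and $\tau_{j+r+1}$ set to zero.
Let $j$ run through one residue class modulo $2r+2$. The pairs $(D_j,O_j)$ and
the removed $\tau$'s are then all independent, and the $O_j$ together with the
removed $\tau$'s determine $\mathbf W$. Conditioning on more variables can only
increase the second moment of a conditional expectation. Summing over the
classes gives $\mathcal I\le Cn\|\E(D_0\mid O_0)\|_2^2$.

The density $f_O$ of $O_0$ is at least $c\prod_k\jb{x_k}^{-2k_0}$, because $O_0$
is $(\epsilon_{-r},\dots,\epsilon_{r+1})$ plus an independent vector with
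bounded variance. The Fourier transform of $f_O\,\E(D_0\mid O_0=\cdot)$ is
$i\vp_O\Psi(t_0,-At_1)$, where
\[
\vp_O=\prod_{k=-r}^{r+1}\vp_\epsilon(t_k)\prod_{k=-r}^r\vp_\tau(t_k-At_{k+1}),
\qquad\Psi(u,v)=\dot\vartheta(u)+\dot\theta(u+v)-\dot\theta(u)-\dot\theta(v).
\]
By Plancherel's theorem, $\|\E(D_0\mid O_0)\|_2^2$ is at most $C$ times the sum
of the squared $L_2$ norms of the derivatives of $\vp_O\Psi$ of order at most
$k_0$ in each $t_k$. Such derivatives of $\vp_O$ are bounded by
$C\prod\jb{t_k}^{-b}\prod\jb{t_k-At_{k+1}}^{-\beta}$. For $a,a'>d$,
\begin{equation}\label{conv}
\int\jb v^{-a}\jb{u-v}^{-a'}dv\le C\jb u^{-\min(a,a')}.
\end{equation}
Use \eqref{conv} to integrate out all variables except $t_0,t_1$, starting from
the two ends. After $k$ steps on one side, the next variable gains the exponent
$-2\min(kb,\beta)$, which is $-2\beta$ for $k=r$. Hence
\[
\|\E(D_0\mid O_0)\|_2^2\le C\sum_{l\le2k_0}\iint w\,|\nabla^l\Psi|^2du\,dv,\qquad
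w=(\jb u\jb v)^{-2b-2\beta}\jb{u+v}^{-2\beta}.
\]
By \eqref{conv}, the marginal of $w$ in each of $u$, $v$ and $u+v$ is
$O(\jb\cdot^{-2\gamma})$. This gives the claimed bound for all terms containing
$\dot\vartheta$ or a derivative of $\dot\theta$.

It remains to treat $\dot\theta(u+v)-\dot\theta(u)-\dot\theta(v)$. Let $z$ be
the shortest of $u,v,-u-v$, and let $x$ be another of them. As $\dot\theta$ is
odd, the term equals $\dot\theta(x+z)-\dot\theta(x)-\dot\theta(z)$. It vanishes
unless $|x|\ge T/2$. Since $|x+z|\asymp|x|\ge|z|$, in each case
$w\le C\jb x^{-2\gamma}\jb z^{-2b-2\beta}$. Now
\[
\int|\dot\theta(x+z)-\dot\theta(x)|^2dx\le|z|^2\|\nabla\dot\theta\|_{L_2}^2
\]
and $2b+2\beta>d+2$, so this difference contributes at most
$CT^{-2\gamma}\|\nabla\dot\theta\|_{L_2}^2$. The term $\dot\theta(z)$
contributes at most $CT^{d-2\gamma-2b-2\beta}\|\dot\theta\|_{L_2}^2$. This is no
larger, by Poincar\'e's inequality
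$\|\dot\theta\|_{L_2}\le CT\|\nabla\dot\theta\|_{L_2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $T$ be a power of two and $\cQ=[2T,3T)^d$. Fix a smooth $\chi$ with
$\one_{[0,1]^d}\le\chi\le\one_{[-1,2]^d}$. For a dyadic cube
$\iota=x+[0,s)^d\subset\cQ$ put $\chi_\iota(t)=\chi((t-x)/s)-\chi((-t-x)/s)$.
Choose $\Lambda$ dyadic side lengths and let
$\phi=\sum_\iota\omega_\iota\chi_\iota$, where the sum is over all dyadic
subcubes of $\cQ$ with these side lengths. We use three choices in \eqref{fam}.
\begin{itemize}
\item[(i)] Any $d$: $\vartheta=\phi$, $\theta=0$, side length $1$, and
$T\asymp n^{1/(2\gamma)}$.
\item[(ii)] $d=1$: $\vartheta=0$, $\theta=-\phi$, side length $T$, and $T\asymp T_n$.
\item[(iii)] $d=2$: $\vartheta=0$, $\theta=-\phi$, all dyadic side lengths in
$[T^{5/6},T]$, and $T\asymp T_n$. Here $\Lambda\asymp\log n$.
\end{itemize}
The derivative conditions on $\theta,\vartheta$ hold when all
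$|\omega_\iota|\le1$. For $t\in\cQ$ we have $\theta(-At)=0$, so
$\vp_\nu(t)=\vp_\nu^0(t)e^{i\phi(t)}$ for $\nu=\epsilon,U$.

Let the $\omega_\iota$ be independent with density $a^{-1}\cos^2(\pi x/(2a))$ on
$[-a,a]$, where $a=2^{-d}\Lambda^{-1/2}$. At most $4^d$ bumps of each size are
non-zero at $t$. So $\E\phi(t)^2\le1$ and $|\E e^{i\phi(t)}|\ge1/2$. Fix
$t\in\cQ$. Differentiate in the direction that moves $\omega_\iota$ at speed
$1/\Lambda$ for each of the $\Lambda$ cubes containing $t$. Then
$\dot\phi(t)=1$, and the information of the prior in this direction is
$\pi^2/(a^2\Lambda)=4^d\pi^2$.

The sum in lemma \ref{info} is $O(1)$ in case (i) and $O(1/T)$ in case (ii). In
case (iii), the derivatives of a bump of side $s$ are $O(1/s)$ on a set of area
$O(s^2)$. So the sum is at most
\[
C\Lambda^{-2}\sum_{s,s'}\frac{\min(s,s')^2}{ss'}\le\frac C\Lambda .
\]
In all three cases $\mathcal I\le C$. The van Trees inequality \cite{GL}, that
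is, integration by parts in this direction followed by Cauchy--Schwarz, gives
for every statistic $\Xi(\mathbf W)$
\[
\E|\Xi-e^{i\phi(t)}|^2\ge\frac{|\E e^{i\phi(t)}|^2}{\sup\mathcal I+4^d\pi^2}\ge c .
\]
Integrate over $t\in\cQ$. For every estimator $\wh\vp$,
\begin{equation}\label{low}
\E\int_\cQ|\wh\vp-\vp_\nu|^2\ge cT^{d-2s},\qquad(\nu,s)=(\epsilon,b),\ (U,b+\beta).
\end{equation}
Projecting $\wh\vp(t)$ on the disc of radius $\vp_\nu^0(t)$ does not increase
this loss and bounds it by $CT^{d-2s}$. So the reduction to $\mathbf W$ applies,
and Plancherel's theorem gives the lower bound in part 2. In case (i) the law of
$\eta$ is fixed, which gives part 3.
\end{proof}

\section{Proofs for the results in chapter \ref{chpred}}
For an integrable characteristic function we have
\begin{equation}\label{cube}
F_\nu(x)=\pi^{-d}\int\Re\vp_\nu(t)\prod_{i=1}^d\frac{\sin xt_i}{t_i}\,dt,
\end{equation}
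where $t_i$ now denotes a coordinate of $t$. The same formula relates
$\wh F_\nu$ to $\wh\vp_\nu$.

\begin{proof}[Proof of theorem \ref{onestep}]
The statement on $f_U$ follows from \eqref{cf} and \eqref{low}. For $x\le x_0$
the product in \eqref{cube} is at most $C\prod_i\jb{t_i}^{-1}$ in modulus. The
integral of this bound over $2^k\le\jb t<2^{k+1}$ is at most $C(k+1)^{d-1}$. By
\eqref{cf} and $s<\gamma$,
\[
\E\|\wh F_\nu-F_\nu\|_{x_0}\le C\sum_{k\ge0}(k+1)^{d-1}2^{-ks}\min(1,(2^k/T_n)^\gamma)
\le CT_n^{-s}\log^{d-1}n .
\]

For the lower bound take $\vartheta=0$, $\theta=\omega\chi_\cQ$ and
$T\asymp n^{1/(2\gamma+2-d)}$ in \eqref{fam}. Lemma \ref{info} gives
$\mathcal I\le CnT^{d-2-2\gamma}\le C$. For a small constant $\omega_0$, the
laws of $\mathbf W$ at $\omega=0$ and $\omega=\omega_0$ are within total
variation distance $\frac12\int_0^{\omega_0}\sqrt{\mathcal I}\,d\omega\le1/4$.
At $x=1/(4T)$ the product in \eqref{cube} is at least $cT^{-d}$ on the support
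of $\chi_\cQ$. So the two values of $F_\nu(x)$ differ by at least
\[
cT^{-d}\int\vp_\nu^0\,\big(1-\cos(\omega_0\chi_\cQ)\big)\ge cT^{-s}.
\]
Le Cam's two-point argument finishes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{kal}]
From $X_{j|j}=MX_{j-1|j-1}+KZ_j$ we get
\[
X_j-X_{j|j}=M(X_{j-1}-X_{j-1|j-1})+(I-K)\epsilon_j-K\tau_j .
\]
Therefore
\[
S_1=\sum_{k\ge0}M^k\big((I-K)\epsilon_{n-k}-K\tau_{n-k}\big),\qquad
S_2=\epsilon_{n+1}+AS_1,\qquad S_3=B(S_2+\tau_{n+1}).
\]
The derivative in $\Omega$ of the right side of \eqref{ric} is
$D\mapsto A(I-K)D(I-K)^TA^T$, which has spectral radius below one. By the
implicit function theorem, $\Omega,K,M$ are smooth functions of $\Theta$. The
matrices $I-K=\Pi(\Omega+\Pi)^{-1}$ and $M$ are non-singular, and $M$ has the
same spectrum as $A(I-K)$. Assumption 1) confines $\Theta$ to a compact set. On
a neighborhood of it, $\|M^{-1}\|+\|(I-K)^{-1}\|\le C$ and $\|M^k\|\le C\rho^k$.
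Telescoping shows that $M^k$ has local Lipschitz constant at most
$Ck\rho^{k-1}$. Enlarging $\rho$ gives all the required bounds.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Write $S=S_l$. The upper bound follows from lemma \ref{kal}, part 1 of theorem
\ref{est}, and $\|\wh F_S-F_S\|_{x_0}\le(2x_0)^d\|\wh f_S-f_S\|_{L_\infty}$.

For the lower bound, start from the model $(f^0_\epsilon,f^0_\tau)$ of appendix
\ref{lower} with $b=\beta=d+1$. Let $g\ge0$ be non-zero, even and smooth, with
compact support away from the origin. Replace $\vp^0_\epsilon$ by
$\vp^0_\epsilon+\omega_0n^{-1/2}g$. Since $\cF^{-1}g$ decreases rapidly, this is
again a model in $\cP$, and it has the same $\Theta$. The $\chi^2$ divergence
between the two laws of $\epsilon_1$ is at most $C\omega_0^2/n$. For a small
constant $\omega_0$, the laws of $\mathbf W$ are thus within total variation
distance $1/4$, and the reduction to $\mathbf W$ applies as before.

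Let $D_n$ be $\sqrt n$ times the change in $\vp_S$. All factors of $\vp_S$ are
positive and none decreases. So $D_n\ge0$, and the change in the first factor
alone gives $\int D_n\ge c$. Lemma \ref{lprod} and $g(t)\le C|t|$ give
$D_n(t)\le C|t|\Upsilon(t)$. By \eqref{cube}, the change in $F_S(x)$ is at least
\[
\pi^{-d}x^dn^{-1/2}\int D_n(t)(1-Cx|t|)\,dt .
\]
This exceeds $cn^{-1/2}$ for a small fixed $x\le x_0$. Apply the two-point
argument.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor}]
We drop the index $l$. Let $\mathcal G=\sigma(N_j:j\le m+2)$. Then $\wh\Theta$,
$\wh x$ and the event $\cA^*$ are $\mathcal G$-measurable. For $k<n$, the
coefficients of $\tau_{n-k}$ and $\epsilon_{n-k}$ in $\wh X_n$ are
$\wh M^k\wh K$ and $\sum_{i\le k}\wh M^i\wh KA^{k-i}$. Those in $X_{n|n}$ are
the same without hats. So the conditional characteristic function of $\wh S$
given $\mathcal G$ is
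\[
\vp'(t)=e^{it^T\Xi}\prod_{k<k_1}\vp_\epsilon(P_k'^Tt)\vp_\tau(Q_k'^Tt),
\qquad k_1\ge\sqrt n-2,
\]
where $\Xi$ collects the noises up to time $m+2$. On $\cA^*$ we have
$\|P_k'-P_k\|+\|Q_k'-Q_k\|\le C\rho^k\delta$, and
$\E\one_{\cA^*}|\Xi|\le C\rho^{\sqrt n}$.

On $\cA^*$ and for $|t|\le H$, lemma \ref{lprod} gives
\[
|\vp'(t)-\vp_S(t)|\le C|t|\big(\delta+\rho^{\sqrt n}+|\Xi|\big)\Upsilon(t).
\]
For $|t|>H$ and $k\le c\log H$ we have
$|P_k'^Tt|\ge(C^{-k-1}-C\varepsilon_n)|t|\ge|t|^{1/2}$. Thus
$|\vp'(t)|\le|t|^{-c\log H}$, whose integral over $|t|>H$ is at most
$Ce^{-c\log^2H}$. Let $F'$ be the conditional distribution function of
$\|\wh S\|_\infty$. By \eqref{cube} and the bound on $1-Prob(\cA^*)$, we get
$\E\|F'-F_S\|_{x_0}\le Cn^{-1/2}$.

By Chebyshev's inequality we can choose $x_0$ with $F_S(x_0)\ge1-\alpha/2$
throughout $\cP$. Put $D=\|\wh F_S-F_S\|_{x_0}+\|F'-F_S\|_{x_0}$. If
$D<\alpha/2$, continuity of $\wh F_S$ gives $\wh x\le x_0$ and
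$\wh F_S(\wh x)=1-\alpha$, so $|F'(\wh x)-(1-\alpha)|\le D$. In all cases this
difference is therefore at most $2D/\alpha$. Now $F'(\wh x)$ is the coverage
probability given $\mathcal G$, and $\E D\le Cn^{-1/2}$. Jensen's inequality
passes to the smaller $\sigma$-field generated by $Y_1,\dots,Y_{m+2}$.
\end{proof}
\end{document}
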